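# What Diffusion Posterior Sampling Actually Samples: A Scaling Limit and a Collapse Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion Posterior Sampling (DPS) is usually analyzed as a guided SDE, but it is run with a normalized guidance step $\alpha$ that does not shrink with the time step $h$. Porteous et al. (2026) observed that the iterates then oscillate about the measurement constraint. We determine what this oscillation does to the samples. First, for smooth priors and any number of nondegenerate nonlinear measurements, we prove that when $h\ll\alpha\lesssim\sqrt h$ the discrete algorithm converges to an explicit diffusion on a moving manifold. The limit contains a drift of strength $\alpha^2/h$ that is absent from the guided SDE. This drift lowers the sensitivity of the predicted measurement to the noisy state.

Second, past the threshold $\alpha\asymp\sqrt h$ this drift overwhelms both the score and the noise, and bounded trajectories concentrate on critical points of the sensitivity. This collapse is not MAP estimation. For every point of an inpainting constraint, we give a strongly log-concave prior whose posterior is standard Gaussian and for which the output of DPS, with exact scores, converges to that point.

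## 1 Introduction

DPS (Chung et al., 2023) solves an inverse problem $\mathcal A(x)=y$ with a pretrained diffusion model. Each denoising step is followed by a gradient step on the measurement error of the Tweedie mean. Its bias is usually attributed to this plug-in approximation and studied in continuous time. Porteous et al. (2026) give an exact Feynman–Kac formula for that bias.

They also point out a gap between the SDE and the algorithm. The published guidance step has length of order $\alpha$, however small the residual and the time step are, so the iterates repeatedly overshoot the constraint. They estimate the amplitude of this oscillation and describe the output up to time-discretization error. The law of the actual output is left open. So is the reason for the very low sample diversity of DPS, which led T. Xu et al. (2025) to propose that it behaves like a maximum a posteriori (MAP) method.

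One might expect an oscillation of vanishing amplitude to leave no trace in the limit. But successive overshoots use gradients at different points and do not quite cancel. Each leaves a displacement of order $\alpha^2$ *along* the constraint, and there are $T/h$ of them.

**Contributions.** We identify the limit of the discrete algorithm in terms of $\theta=\alpha/\sqrt h$.

**(i) The law of DPS as implemented.** For bounded $\theta$, DPS converges to an explicit constrained diffusion (Theorem 1). The oscillation survives as a drift that penalizes posterior covariance. It is thus an implicit relative of the correction that STSL (Rout et al., 2024) adds by hand.

**(ii) Removing the drift.** A midpoint guidance step cancels this drift. Backward Euler replaces it by a different one (Proposition 1).

**(iii) Collapse.** When $\theta\to\infty$, DPS follows a deterministic flow that lowers the norm of the Jacobian of the predicted measurement (Theorem 2). For one linear measurement $a\cdot x$, the attracting outputs are local minimizers of $a^\top D^2\log\rho_*\,a$, where $\rho_*$ is the prior (Theorem 3). They can be placed anywhere on the constraint without changing the posterior (Corollary 1).

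## 2 Background and Related Work

**The algorithm.** Let $\gamma=\mathcal N(0,I_d)$. Let $\rho_s$ be the marginal of the Ornstein–Uhlenbeck (OU) process $dX_s=-X_s\,ds+\sqrt2\,dB_s$ started from $\rho_*$. Write $\hat x_s(x)$ and $\Sigma_s(x)$ for the mean and covariance of $X_0$ given $X_s=x$. Tweedie's identities are
$$\hat x_s=e^sx+(e^s-e^{-s})\nabla\log\rho_s,\qquad J_s:=\nabla\hat x_s=\frac{\Sigma_s}{e^s-e^{-s}}.$$
We use $t\in[0,T]$ for sampler time and $s=T-t$ for the noise level. Put
$$F_t(x)=\mathcal A(\hat x_{T-t}(x))-y\in\mathbb R^m,\qquad b_t(x)=x+2\nabla\log\rho_{T-t}(x).$$
With $h=T/N$, $t_n=nh$, and independent $Y_0,\xi_0,\xi_1,\ldots\sim\gamma$, DPS is
$$\begin{aligned}\tilde Y_{n+1}&=e^h\big(Y_n+(1-e^{-2h})\nabla\log\rho_{T-t_n}(Y_n)\big)+\sqrt{1-e^{-2h}}\,\xi_n,\\ Y_{n+1}&=\tilde Y_{n+1}-\alpha\,DF_{t_n}(Y_n)^\top u_n,\qquad u_n=\frac{F_{t_n}(Y_n)}{|F_{t_n}(Y_n)|}.\end{aligned}\tag{DPS}$$
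If the residual vanishes, $u_n$ is any unit vector. The first line is the DDPM step (Ho et al., 2020). The second is a gradient step on $|F|^2$ with the published weight $\zeta'/|F|$, where $\alpha=2\zeta'$. We call $Y_N$ the output.

**Standing assumptions.** Throughout, $1\le m<d$ and:

- **(A1)** $\rho_*\propto\exp(-|x|^2/2\sigma^2+f)$, where $f$ is smooth and each derivative of $f$ of order at least one is bounded.
- **(A2)** $\mathcal A$ is smooth, each of its derivatives of order at least one is bounded, and $D\mathcal A\,D\mathcal A^\top\succeq cI$ for some $c>0$.

Assumption (A1) covers every compactly supported law convolved with $\mathcal N(0,\sigma^2I)$. No log-concavity is required.

**Geometry of the constraint.** Define
$$M_t=\{F_t=0\},\qquad G=DF\,DF^\top,\qquad P=I-DF^\top G^{-1}DF.$$
On $M_t$, the matrix $P$ is the tangent projection. We call $\lambda=\lambda_{\max}(G)=\|DF\|_{\rm op}^2$ the *sharpness*. For a matrix $Q$, write $\nabla G[Q]=\sum_{i,j}Q_{ij}\nabla G_{ij}$, where $Q$ is not differentiated. By Lemma 1 below, the flow $\dot x=-\nabla|F_t|$ reaches $M_t$ in finite time. We denote its endpoint by $\Pi_tx$.

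**Analyses of DPS.** Failures of plug-in guidance are studied by Porteous et al. (2026), Burns and Fridovich-Keil (2026), Dandapanthula and Boffi (2026), and Williams et al. (2026). Meng (2026) compares the normalized and exact guidance forces in a Gaussian model. We know of no earlier scaling limit for (DPS) with $\alpha\gg h$.

**Stiff limits and the edge of stability.** Diffusions forced onto a manifold by a large drift go back to Katzenberger (1991); see also Ciccotti et al. (2008) and Zhang (2020). Our proofs use perturbed test functions (Papanicolaou et al., 1977) and averaging by occupation measures (Kurtz, 1992).

The closest work is Arora, Li and Panigrahi (2022). They prove that slightly perturbed gradient descent on the square root of a fixed loss drifts along its minimizers and lowers the top Hessian eigenvalue, assuming an eigengap. The guidance step of DPS has this form. The mechanism behind Theorem 2(i) is theirs, and Appendix D adapts their invariant sets and monotonicity argument. What is new here is the competition with the sampler's own noise and moving constraint, and the consequences for its output.

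## 3 The Scaling Limit of DPS

When $\alpha=\theta\sqrt h$, guidance and noise move the residual by comparable amounts. With $G$ frozen, the rescaled residual $r=F/\sqrt h$ follows
$$r_{n+1}=r_n-\theta\,G\frac{r_n}{|r_n|}+\sqrt2\,G^{1/2}\chi_n,\qquad\chi_n\sim\mathcal N(0,I_m).\tag{1}$$
For $\theta>0$ this chain has a unique invariant law $\pi_{\theta,G}$ (Appendix B.3). Set
$$Q_\theta(G)=\int\frac{rr^\top}{|r|^2}\,\pi_{\theta,G}(dr),\qquad w^\theta=-\frac{\theta^2}{4}\,P\,\nabla G[Q_\theta(G)],\qquad w^0=0.$$

**Theorem 1.** *Let $N\to\infty$ with $\alpha/h\to\infty$ and $\alpha/\sqrt h\to\theta\in[0,\infty)$. For every $t_0>0$, the path $(Y_{\lfloor t/h\rfloor})_{t\in[t_0,T]}$ converges in law, in the uniform norm, to the unique weak solution $X^\theta$ of*
$$dX_t=\big(Pb-DF^\top G^{-1}\partial_tF+\operatorname{div}P+w^\theta\big)\,dt+\sqrt2\,P\,dB_t,\qquad X_0=\Pi_0Y_0.\tag{2}$$
*This solution satisfies $X_t^\theta\in M_t$. In particular, the output of DPS converges in law to $X^\theta_T$.*

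The proof is in Appendix B.

**Discussion of Theorem 1.** The usual continuous model of (DPS) is
$$dY=(b-k\nabla|F|)\,dt+\sqrt2\,dB,\qquad k=\alpha/h.$$
For fixed $k$, the algorithm converges to it by standard Euler theory for discontinuous drifts (Gyöngy and Krylov, 1996). Theorem 1 allows $k$ to grow arbitrarily slowly, so the strong-guidance limit of this model is $X^0$. The drift $w^\theta$ is therefore a discretization error that persists as $h\to0$. By Girsanov's theorem,
$$\mathrm{KL}(X^\theta\,\|\,X^0)=\tfrac14\,\mathbb E\int_0^T|w^\theta(t,X^\theta_t)|^2dt.$$
The drift acts at every noise level, so stopping the guidance early does not remove it.

For one linear measurement $a\cdot x$ we have $Q_\theta=1$, and
$$w^\theta=-P\nabla U,\qquad U(t,x)=\frac{\theta^2}{4}\,\frac{|\Sigma_s(x)a|^2}{(e^s-e^{-s})^2}.$$
Porteous et al. interpret STSL as an added potential $\operatorname{tr}\Sigma_s$. The instability of DPS generates a similar potential by itself. It is proportional to $|J_sa|^2$, the covariance term in their reaction coefficient.

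For a Gaussian prior and linear $\mathcal A$, the matrix $G$ is constant in space and $w^\theta=0$. The effect cannot be seen in linear–Gaussian models.

## 4 Removing the Drift

Porteous et al. propose integrating the guidance implicitly. We compare this with an explicit midpoint rule.

**Proposition 1.**

*(i) In (DPS), keep $u_n$ but evaluate $DF_{t_n}$ at $Y_n-\frac\alpha2DF_{t_n}(Y_n)^\top u_n$. Under the hypotheses of Theorem 1, the limit is $X^0$ for every $\theta$.*

*(ii) Start on $M_0$, and let $Y_{n+1}$ minimize $\frac12|x-\tilde Y_{n+1}|^2+\alpha|F_{t_{n+1}}(x)|$. Suppose $\alpha\ge h^q$ for some $q<1/2$; fixed $\alpha$ is allowed. Then the limit solves (2) with $w^\theta$ replaced by $\frac12P\nabla\log\det G$.*

The proof is in Appendix C. The drift in (ii) cancels the co-area factor $(\det G)^{-1/2}$ of a conditional law. This is a known feature of nearest-point projection (Zhang, 2020; see also J. Xu et al., 2026). Neither rule addresses the plug-in bias already present in $X^0$.

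## 5 Collapse of the DPS Algorithm

The published parameters $\zeta'\in[0.2,1]$ and the 1000-step DDPM schedule give values of $\alpha/\sqrt h$ between about $4$ and $270$. Adding steps at fixed $\alpha$ sends this ratio to infinity. In this section,
$$\alpha\to0,\qquad\alpha/\sqrt h\to\infty.\tag{3}$$
We call the problem *isotropic* if $G_t(x)$ is a multiple of the identity for all $t$ and all $x\in M_t$. This is automatic when $m=1$.

**The limiting flow.** For $x\in M_t$, let
$$\partial\lambda_t(x)=\{P\nabla G[Q]:\ Q\succeq0,\ \operatorname{tr}Q=1,\ \operatorname{tr}(GQ)=\lambda\}.$$
This set is $\{P\nabla\lambda\}$ when the top eigenvalue is simple. In the isotropic case it consists of the gradient of $\lambda$ along $M_t$. Call $(t,x)$ *critical* if $x\in M_t$ and $0\in\partial\lambda_t(x)$.

By *a run started at $(t,x)$* we mean (DPS) started at a step $n_0$ from a deterministic point, with $(t_{n_0},Y_{n_0})\to(t,x)$ and $t<T$.

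**Theorem 2.** *Assume (3). Suppose that the problem is isotropic, or that $\alpha\le h^q$ for some $q>1/4$.*

*(i) For each $t<T$, the inclusion $\dot Z\in-\frac14\partial\lambda_t(Z)$ defines a unique semiflow $\Phi^t_\tau$ on $M_t$. For a run started at $(t,x)$ and each $\tau>0$,*
$$Y_{n_0+\lfloor\tau/\alpha^2\rfloor}\to\Phi^t_\tau(\Pi_tx)\quad\text{in probability}.$$

*(ii) If a compact set $\mathcal K\subset[0,T]\times\mathbb R^d$ contains no critical point, then*
$$\frac1N\sum_{n<N}\mathbb P\big((t_n,Y_n)\in\mathcal K\big)\to0.$$

So at almost every step, the iterate is either near a critical point or escaping to infinity. In the isotropic case with linear $\mathcal A$ and $t<T$, the sharpness is real analytic on the connected manifold $M_t$. Its critical set then has measure zero unless the sharpness is constant.

**The output.** Let $\mathcal A(x)=Ax$ with $AA^\top=I$. Then $G_T=I$, so the drift fades at the end of sampling. Its shape is described by
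$$S_t=\frac{\frac1m\operatorname{tr}G_t-1}{T-t}.$$
Since $J_s=I+s(I+2D^2\log\rho_*)+O(s^2)$, this function extends smoothly to $t=T$, with
$$S_T=2+\frac4m\operatorname{tr}\big(A\,D^2\log\rho_*\,A^\top\big).$$

**Theorem 3.** *Assume (3), isotropy, and $\mathcal A(x)=Ax$ with $AA^\top=I$. Let $(z_t)_{t\in[t_0,T]}$ be a continuous curve of nondegenerate local minima of $S_t|_{M_t}$. Suppose that $\Phi^{t_0}_\tau(\Pi_{t_0}x)\to z_{t_0}$ as $\tau\to\infty$. Then a run started at $(t_0,x)$ satisfies $Y_N\to z_T$ in probability.*

The posterior depends on the values of $\rho_*$ *on* the constraint. The function $S_T$ depends on its second derivatives *across* the constraint. These can be chosen independently.

**Corollary 1.** *Write $x=(x',x'')\in\mathbb R^{d-m}\times\mathbb R^m$, and observe $x''=0$. For any $z\in\mathbb R^{d-m}$ and $\epsilon\in(0,\frac12)$, let*
$$\rho_*(x)\propto\gamma(x)\Big(1-\epsilon\,e^{-|x'-z|^2/2}\big(1-e^{-|x''|^2/2}\big)\Big).$$
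*The posterior of $x'$ is exactly $\mathcal N(0,I)$, and $\rho_*$ is strongly log-concave for small $\epsilon$. Under (3), $Y_N\to(z,0)$ in probability. In particular, for every $\eta>0$,*
$$\lim_{\alpha\to0}\ \limsup_{N\to\infty}\ \mathbb P\big(|Y_N-(z,0)|>\eta\big)=0.$$

The inner limit is the usual refinement of DPS: more steps with the same guidance constant. The failure comes entirely from the instability. Indeed, as $\epsilon\to0$, equation (2) with $\theta=0$ tends to a stationary OU equation on the constraint, whose output is the exact posterior. The proofs are in Appendices D and E.

**Scope.** All results are asymptotic at fixed dimension, with exact scores and a uniform time grid. Priors supported on a manifold are covered only after smoothing. Without isotropy, we have not proved Theorem 2 for $\alpha\gtrsim h^{1/4}$. At the terminal step, collapse is proved only under the hypotheses of Theorem 3.

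## A Bounds on the Coefficients and the Residual

**Lemma 1.** *The maps $F$ and $b$ are smooth on $[0,T]\times\mathbb R^d$. Their spatial derivatives of order at least one are bounded. Derivatives containing $j\ge1$ time derivatives are $O((1+|x|)^j)$. Moreover, $\kappa I\preceq G\preceq\kappa^{-1}I$ for some $\kappa\in(0,1]$, and $|x-\Pi_tx|\le C|F_t(x)|$.*

*Proof.* Let $H(v,x)=\log\mathbb E\,e^{f(x+\sqrt v\,\xi)}$. Every derivative of $e^f$ is $e^f$ times a bounded function, so the spatial derivatives of $H$ are bounded. The equation $\partial_vH=\frac12(\Delta H+|\nabla H|^2)$ bounds the mixed derivatives, up to $v=0$. With $v_s=e^{-2s}\sigma^2+1-e^{-2s}$, Gaussian conditioning gives
$$\log\rho_s(x)=-\frac{|x|^2}{2v_s}+H\Big(\frac{\sigma^2(1-e^{-2s})}{v_s},\frac{e^{-s}\sigma^2}{v_s}x\Big)+\mathrm{const}(s).$$
The derivative bounds follow.

Since $-D^2\log\rho_*\preceq CI$, the Cramér–Rao inequality for the law of $X_0$ given $X_s$ yields
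$$\Sigma_s\succeq\Big(C+\frac{e^{-2s}}{1-e^{-2s}}\Big)^{-1}I,\qquad J_s\succeq\big(C(e^s-e^{-s})+e^{-s}\big)^{-1}I.$$
Hence $G=D\mathcal A\,J_s^2\,D\mathcal A^\top\succeq\kappa I$. The flow defining $\Pi_t$ has bounded speed and decreases $|F_t|$ at rate at least $\kappa$. ∎

From now on $\alpha\to0$ and $h/\alpha\to0$. Set
$$\delta=\alpha+h/\alpha,\qquad\text{so that}\qquad\delta\to0,\quad\alpha\delta=\alpha^2+h,\quad\sqrt h\le\delta.$$
A subscript $n$ on $F$, $DF$, $G$ or $\lambda$ means evaluation at $(t_n,Y_n)$. We write $\mathbb E_n$ for expectation given the past up to step $n$. Let $n_R$ be the first step with $|Y_n|\ge R$, or $N$ if there is none. Constants may depend on $R$ but not on $N$.

Taylor's formula gives, at every step,
$$F_{n+1}=F_n-\alpha G_nu_n+\sqrt{2h}\,DF_n\xi_n+e_n,\qquad|e_n|\le C\big(\alpha^2+h(1+|Y_n|^2+|\xi_n|^2)\big).\tag{4}$$
With probability tending to one, $\max_n|\xi_n|\le\log N$. On that event all steps up to $n_R$ are uniformly $o(1)$.

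**Lemma 2.** *Start at step $n_0$ from a point with $|Y_{n_0}|<R$. Let $n_1=n_0+\lceil C_1/\alpha\rceil$, with $C_1$ large enough.*

*(a) For all $n\ge n_0$, $\mathbb E[|F_n|^2;\,n\le n_R]\le C(|F_{n_0}|^2+\delta^2)$.*

*(b) For $n\ge n_1$, $\mathbb E[e^{c|F_n|/\delta};\,n\le n_R]\le C$.*

*(c) Fix $K,\eta>0$. With probability tending to one, uniformly in the starting point, $|F_n|\le|F_{n_0}|+\eta$ for all $n\le n_R\wedge(n_0+K/(\alpha\delta))$.*

*Proof.* Let $W_n=(1+|F_n|^2/\delta^2)^{1/2}$, and take $n<n_R$. Since $F$ is Lipschitz in space,
$$|W_{n+1}-W_n|\le C\sqrt{\alpha/\delta}\,(1+|\xi_n|).$$
Concavity of the square root and (4) give
$$\mathbb E_n[W_{n+1}-W_n]\le\frac\alpha\delta\cdot\frac{-\kappa|F_n|+C\delta|F_n|+C\delta}{(\delta^2+|F_n|^2)^{1/2}}.$$
This is always at most $C\alpha/\delta$. It is at most $-\kappa\alpha/(2\delta)$ when $W_n$ exceeds a constant.

Use $e^x\le1+x+x^2e^{|x|}$. For small $c>0$, the process $V_n=e^{cW_n}$ then satisfies
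$$\mathbb E_nV_{n+1}\le(1-c'\alpha/\delta)V_n+C\alpha/\delta.$$
Therefore $\mathbb E[V_n;\,n\le n_R]\le(1-c'\alpha/\delta)^{n-n_0}V_{n_0}+C$. Markov's inequality gives (a), and $V_{n_0}\le e^{C/\delta}$ gives (b). By the supermartingale maximal inequality, (c) fails with probability at most $C(1+K\delta^{-2})e^{-c\eta/\delta}\to0$. ∎

## B Proof of Theorem 1

The proof has three steps. We first correct a test function so that the guidance has no first-order effect on it. We then treat the initial approach to the constraint. Finally, we average the second-order effect over the chain (1).

### B.1 Step 1: A corrected test function

Let $\varphi(t,x)$ be smooth, with derivatives of polynomial growth. Put $\ell=G^{-1}DF\,\nabla\varphi$ and $H_{ij}=\nabla F_i\cdot\nabla\ell_j$. Let $B$ be the unique symmetric solution of $GB+BG=H+H^\top$. Define
$$\tilde\varphi=\varphi-\ell\cdot F+\tfrac12F^\top BF,\qquad\Omega=GB-H.$$
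The matrix $\Omega$ is antisymmetric. The generator of (2) at $\theta=0$ is
$$L\varphi=\operatorname{div}(P\nabla\varphi)+(Pb-DF^\top G^{-1}\partial_tF)\cdot\nabla\varphi.$$

**Lemma 3.** *For $n<n_R$, with all coefficients evaluated at $(t_n,Y_n)$ and $u=u_n$,*
$$\mathbb E_n\tilde\varphi(t_{n+1},Y_{n+1})-\tilde\varphi(t_n,Y_n)=h(\partial_t+L)\varphi+g_n+O\big(h(|F_n|+\delta)\big),$$
*where $g_n:=\tilde\varphi(t_n,Y_n-\alpha DF^\top u)-\tilde\varphi(t_n,Y_n)$ satisfies*
$$g_n=-\frac{\alpha^2}4\nabla G[uu^\top]\cdot P\nabla\varphi+\frac{\alpha^2}2u^\top\Omega Gu+O\big(\alpha(|F_n|^2+\alpha^2)\big).\tag{5}$$
*The centered increment of $\tilde\varphi$ has conditional fourth moment $O(h^2)$.*

*Proof.* Differentiation gives
$$\nabla\tilde\varphi=P\nabla\varphi-D\ell^\top F+DF^\top BF+\tfrac12\nabla B[FF^\top].\tag{6}$$
Fix a unit vector $u$, and let $\nu=DF^\top u$, regarded as a vector field. Then
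$$\nu\cdot\nabla\tilde\varphi=u^\top\Omega F+\tfrac12\,\nu\cdot\nabla B[FF^\top].\tag{7}$$
Differentiate (7) along $\nu$. Since $DF\,\nu=Gu$ and $(\nu\cdot\nabla)\nu=\frac12\nabla G[uu^\top]$, we get
$$D^2\tilde\varphi[\nu,\nu]=-\tfrac12\nabla G[uu^\top]\cdot P\nabla\varphi+u^\top\Omega Gu+O(|F|).\tag{8}$$
Now take $u=u_n$. This vector is parallel to $F_n$, so $u^\top\Omega F_n=0$ and (7) is $O(|F_n|^2)$. A second-order Taylor expansion proves (5).

The DDPM increment has mean $hb+O(h^2)$ and covariance $(2h+O(h^2))I$. Together with the time step, it contributes
$$h(\partial_t+b\cdot\nabla+\Delta)\tilde\varphi+O\big(h(\alpha+\sqrt h)\big).$$
Up to $O(|F|)$, the definition of $\tilde\varphi$ and (6) give
$$\partial_t\tilde\varphi=\partial_t\varphi-\ell\cdot\partial_tF,\qquad\nabla\tilde\varphi=P\nabla\varphi,\qquad\Delta\tilde\varphi=\operatorname{div}(P\nabla\varphi)+\operatorname{tr}\Omega.$$
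Since $\operatorname{tr}\Omega=0$, the expansion follows. The only randomness in a step is a Gaussian of variance $O(h)$, which gives the moment bound. ∎

Let $Z_n\in\mathbb R^d$ be the vector of corrected coordinate functions $\varphi=x_i$, evaluated at $(t_n,Y_n)$. On bounded sets, $|Z_n-Y_n|\le C|F_n|$.

### B.2 Step 2: The initial layer

**Lemma 4.** *For a run started at $(t,x)$ and $R$ large, $\mathbb P(n_R\le n_1)\to0$ and $Y_{n_1}\to\Pi_tx$ in probability.*

*Proof.* During $O(1/\alpha)$ steps, the elapsed time and the accumulated DDPM drift are $O(h/\alpha)$. The accumulated noise is $O(\sqrt{h/\alpha})$. Away from $M_t$, the chain is thus a vanishing perturbation of the Euler scheme for the smooth field $-\nabla|F_t|$. Given $\eta>0$, it follows this flow to a point within $C\eta$ of $\Pi_tx$ at which $|F|\le\eta$.

Restart from that point. By Lemmas 2(a) and 3, the total drift of $Z$ up to $n_1\wedge n_R$ has expected size $O(\eta^2+\delta)$. Its martingale part has variance $O(h/\alpha)$. By Lemma 2(c), $|Z-Y|\le C\eta$ throughout. So $Y$ stays within $C\eta$ of $\Pi_tx$ with probability $1-O(\eta)-o(1)$. Let $\eta\to0$. ∎

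### B.3 Step 3: Averaging

**The frozen chain.** The chain (1) has a positive Gaussian transition density and satisfies
$$\mathbb E_n|r_{n+1}|^2\le|r_n|^2-2\theta\kappa|r_n|+C.$$
By the Foster–Lyapunov criterion it has a unique invariant law. This law is measurable in $G$, being the limit of the $n$-step laws. By uniqueness, it is invariant under reflection in each eigenspace of $G$. Hence $Q_\theta(G)$ commutes with $G$, and
$$\operatorname{tr}\big(\Omega GQ_\theta(G)\big)=0\quad\text{for every antisymmetric }\Omega.\tag{9}$$

**Well-posedness.** For $\theta=0$, equation (2) has smooth coefficients of linear growth. The field $w^\theta=Pw^\theta$ is bounded and measurable. Girsanov's theorem therefore gives weak existence, uniqueness and non-explosion for all $\theta$. Since $P\nabla F_i=0$ and $(\partial_t+L)F_i=0$, the solution stays on $M_t$.

**Tightness.** Condition on $Y_0$, take $R$ large, and consider the steps $n_1\le n<n_R$. Here $\alpha\delta=O(h)$. By Lemma 2, $\max|F_n|\to0$ in probability and $\mathbb E[|F_n|^2;\,n<n_R]\le C\delta^2$.

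The remainders in Lemma 3 thus sum to $O(\delta)$ in $L^1$. The other drift terms are $O(h)$ per step. The martingale parts are tight with continuous limits, by the Burkholder and Kolmogorov criteria. So the stopped paths of $Z$, and hence of $Y$, are tight with continuous limits.

**Identification.** If $\theta=0$, the terms of order $\alpha^2$ in (5) sum to $o(1)$. Suppose $\theta>0$. Let $r_n=F_n/\sqrt h$, and let $\Gamma_N$ give mass $h$ to each point $(t_n,Y_n,r_n)$ with $n_1\le n<n_R$.

Since $\mathbb E\int|r|^2d\Gamma_N\le C$, these random measures are tight. Along a subsequence, the stopped path, $hn_R$ and $\Gamma_N$ converge jointly to
$$X,\qquad\vartheta,\qquad\mathbf 1_{t<\vartheta}\,dt\;\mathrm{Dirac}_{X_t}(dx)\,\pi_t(dr).$$

Let $\mathcal P_G$ be the kernel of (1). Take $f\in C_c^1(\mathbb R^m)$ and $k\in C^1[0,T]$. By (4), $\mathbb E_nf(r_{n+1})=\mathcal P_{G_n}f(r_n)+o(1)$ uniformly. Summation by parts gives
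$$h\sum_nk(t_n)\big(f(r_{n+1})-f(r_n)\big)=O(h),$$
and the martingale part of this sum is $O(\sqrt h)$ in $L^2$. Therefore $\int k\,(\mathcal P_Gf-f)\,d\Gamma_N\to0$.

This integrand and $rr^\top/|r|^2$ are bounded, and continuous away from $r=0$. The Gaussian term in (4) gives $\limsup\mathbb E\,\Gamma_N(|r|<\eta)\le C\eta^m$, so the limit does not charge $r=0$. Passing to the limit over countable dense families of $f$ and $k$, we find $\pi_t=\pi_{\theta,G_t(X_t)}$ for almost every $t<\vartheta$.

By (5) and (9), the partial sums of $g_n$ now converge to $\int w^\theta\cdot\nabla\varphi\,dt$. The martingales in Lemma 3 are bounded in $L^4$, so their limits are martingales. If $\vartheta<T$, then $|X_\vartheta|\ge R$. Hence $X$ solves the martingale problem of (2) until it leaves the ball of radius $R/2$. It starts at $\Pi_0Y_0$ by Lemma 4, and $hn_1\to0$. Well-posedness and $R\to\infty$ finish the proof. ∎

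## C Proof of Proposition 1

(i) The midpoint rule changes the step by $\frac{\alpha^2}4\nabla G[u_nu_n^\top]+O(\alpha^3)$. This preserves (4). By (6), it cancels the first term of (5) and preserves the remainder bound. The rest of Appendix B is unchanged.

(ii) Let $Y_n\in M_{t_n}$ and $n<n_R$. Comparing the minimizer with $\Pi_{t_{n+1}}\tilde Y_{n+1}$ gives
$$|Y_{n+1}-\tilde Y_{n+1}|\le C\sqrt h\,(1+|\xi_n|).$$
If $F_{n+1}\ne0$, first-order optimality makes this distance at least $\alpha\sqrt\kappa$. That is impossible when $|\xi_n|\le\log N$. So, outside an event of superpolynomially small probability, $Y_{n+1}$ is a nearest point of $M_{t_{n+1}}$ to $\tilde Y_{n+1}$.

Write $\tilde Y_{n+1}=Y_{n+1}+DF_{n+1}^\top\eta$. Expanding $F$ gives
$$\eta=\sqrt{2h}\,G_n^{-1}DF_n\xi_n+O\big(h(1+|\xi_n|^2)\big),\qquad\mathbb E_n\eta\eta^\top=2hG_n^{-1}+o(h).$$
By (6) and (8) at $Y_{n+1}$,
$$\varphi(Y_{n+1})=\tilde\varphi(\tilde Y_{n+1})+\tfrac14\nabla G[\eta\eta^\top]\cdot P\nabla\varphi-\tfrac12\eta^\top\Omega G\eta+O(|\eta|^3).$$
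Take expectations, using $\operatorname{tr}\Omega=0$ and $\nabla G[G^{-1}]=\nabla\log\det G$. The mean increment of $\varphi$ is
$$h\big(\partial_t+L+\tfrac12P\nabla\log\det G\cdot\nabla\big)\varphi+o(h).$$
Tightness and uniqueness follow as in Appendix B.3. ∎

## D Proof of Theorem 2

Under (3) we have $\delta\le2\alpha$ eventually. Let $d_n=\lambda_n-u_n^\top G_nu_n\ge0$, which measures how far the residual is from the top eigenspace of $G_n$.

### D.1 Step 1: Alignment

**Lemma 5.** *Assume (3) and $\alpha\le h^q$ with $q>1/4$. Put $\varepsilon=\sqrt h/\alpha$ and $I=\lceil\log^2(1/\varepsilon)\rceil$. For fixed $R$ and $K_0$, uniformly over $|Y_n|\le R$ and $|F_n|\le K_0\alpha$,*
$$\frac1I\sum_{j<I}\mathbb E_n\,d_{n+j}\to0.$$

*Proof.* Freeze $G=G_n$ and put $r_j=F_{n+j}/\alpha$. During the window, $Y$ moves by $O(I\alpha)$ in every $L^p$. Also $I\alpha/\varepsilon\le Ih^{2q-1/2}\to0$. So (4) becomes
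$$r_{j+1}=\Psi(r_j)+\varepsilon\zeta_j+e'_j,\qquad\Psi(r)=r-\frac{Gr}{|r|},\qquad\|e'_j\|_{L^2}=o(\varepsilon).$$
The $\zeta_j$ are independent centered Gaussians with covariance between two positive multiples of the identity. After rescaling and decreasing $\kappa$, we may assume that the spectrum of $G$ lies in $[\kappa,1]$, and that $Gv=v$ for a unit vector $v$.

Write $p=|r|$, $u=r/p$, and
$$d(r)=1-u^\top Gu,\qquad D(r)=\min\big(d(r),(\tfrac12-p)_+\big).$$
It suffices to show that the expected average of $d(r_j)$ tends to zero.

*An absorbing set.* Let $r_{\le a}$ be the component of $r$ in the eigenspaces with eigenvalue at most $a$. The map $\Psi$ multiplies the component with eigenvalue $\mu$ by $1-\mu/p$. Hence
$$|\Psi(r)_{\le a}|\le\max\big(a,\,(1-\kappa/p)|r_{\le a}|\big).$$
Let $\mathcal E$ be the event that $|\varepsilon\zeta_j+e_j'|\le\kappa^2/20$ for all $j<I$. Then $\mathbb P(\mathcal E^c)\le CI\varepsilon^2$. On $\mathcal E$, the case $a=1$ gives $p\le2$ after boundedly many steps. The cases $a\ge\kappa$ then show that, for all $j$ beyond a constant $j_*$,
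$$r_j\in\mathcal G:=\{r:\ |r_{\le a}|^2\le\tfrac98a^2\ \text{for all }a>0\}.$$

*A monotone quantity.* Define the Lipschitz function
$$V(r)=|v\cdot r|\,g(|r|),\qquad g(p)=\min(1,|1-1/p|).$$
We claim that on $\mathcal G$,
$$|\Psi r|\le1,\qquad V(\Psi r)\ge(1+\kappa D(r))\,V(r),\qquad g(|\Psi r|)\ge\kappa D(r)/2.\tag{10}$$
Let $\Lambda$ be a random eigenvalue of $G$, drawn with the squared coordinates of $u$ as weights. Then $|\Psi r|^2=\mathbb E(p-\Lambda)^2$ and $\mathbb P(\Lambda\le a)\le9a^2/(8p^2)$.

If $\frac12<p\le1$, then
$$|\Psi r|^2\le(1-p)^2+\frac9{8p^2}\int_0^{2p-1}2(p-a)a^2\,da\le(1-p)^2+(p-\tfrac12)^2\le\tfrac14.$$
The middle inequality is $x(\frac23-\frac x2)\le\frac29$ with $x=(2p-1)/p$. If $p>1$, integrating up to $p$ gives $|\Psi r|^2\le\frac98\cdot\frac{p^2}6<\frac14$. In both cases $g(|\Psi r|)=1$, $V(\Psi r)=V(r)$ and $D=0$.

If $p\le\frac12$, then
$$(1-p)^2-|\Psi r|^2=\mathbb E[(1-\Lambda)(1+\Lambda-2p)]\ge\kappa d.$$
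So $|\Psi r|\le1-p-\kappa d/2$, and $g(|\Psi r|)\ge\min\big(1,\frac{p+\kappa d/2}{1-p}\big)$. Since $|v\cdot\Psi r|=\frac{1-p}p|v\cdot r|$, this proves (10).

*The effect of noise.* Fix $K\ge1$, and set $\psi=\log(K+V/\varepsilon)$. For $a\in\mathbb R$ and a centered Gaussian $\chi$, Taylor's formula gives
$$\mathbb E\log(K+|a+\chi|)\ge\log(K+|a|)+\frac{\mathbb E|a+\chi|-|a|}{K+|a|}-\frac{\mathbb E\chi^2}{2K^2}.\tag{11}$$
The middle term is nonnegative. It is at least $c/K$ if $|a|\le1$ and the variance of $\chi$ is bounded below.

For $|z|\le1$ we have
$$\mathbb E\,\psi(z+\varepsilon\zeta)\ge\mathbb E\log(K+|a+\chi|)-o(1),\qquad|a|=V(z)/\varepsilon,$$
with $\chi$ chosen as follows.

- If $|z|\le\frac34$, then $g(|z|)\ge\frac13$, and the noise changes $g$ by a factor $1+O(\varepsilon|\zeta|)$. Take $\chi=g(|z|)\,v\cdot\zeta$.
- If $|z|>\frac34$, then near $z$ we have $V=|f|$ with $f(z)=(1-1/|z|)\,v\cdot z$ smooth. Take $\chi=\nabla f(z)\cdot\zeta$. If in addition $g(|z|)\ge c_1$ and $V(z)\le\varepsilon$, then $|\nabla f(z)|\ge c_1/2$ for small $\varepsilon$.

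Apply this with $z=\Psi r$ and $r\in\mathcal G$. Suppose $D(r)\ge\eta$. If $V(z)\le\varepsilon$, then (10) and (11) give a gain of $c_\eta/K$ from the noise. If $V(z)>\varepsilon$, then (10) gives $\psi(z)-\psi(r)\ge c_\eta/K$. In every case $\psi(z)\ge\psi(r)$.

The error $e_j'$ costs $o(1)$, because $\psi$ is $C/\varepsilon$-Lipschitz. The event $r_j\notin\mathcal G$ costs at most $C\varepsilon\sqrt I\log(I/\varepsilon)=o(1)$, by Cauchy–Schwarz. Thus, for $j\ge j_*$,
$$\mathbb E\,\psi(r_{j+1})-\mathbb E\,\psi(r_j)\ge\frac{c_\eta}K\,\mathbb P(D(r_j)\ge\eta)-\frac C{K^2}-o(1).$$
The left sides sum to at most $C\log(I/\varepsilon)=o(I)$. Letting $N\to\infty$, then $K\to\infty$, then $\eta\to0$, we find that the expected average of $D(r_j)$ tends to zero.

*From $D$ to $d$.* We have the identity
$$(\Psi r)^\top G^{-1}\Psi r-r^\top G^{-1}r=1-2p-d.$$
Also $|\Psi r|\ge-u\cdot\Psi r=1-d-p$, which implies
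$$(|\Psi r|-\tfrac12)_+\ge(\tfrac12-p)_+-D.$$
Average both relations along the window on $\mathcal E$, where $r_j$ is bounded. Up to terms that vanish in expectation, the first gives $\operatorname{avg}d=\operatorname{avg}(1-2p)$, and the second gives $\operatorname{avg}(1-2p)\le2\operatorname{avg}D$. ∎

### D.2 Step 2: Convergence to the flow

Fix $\tau_0>0$. We claim that
$$\alpha^2\,\mathbb E\sum_{n_1\le n<n_R\wedge(n_0+\tau_0/\alpha^2)}d_n\to0.\tag{12}$$
In the isotropic case $d_n\le C|F_n|$, so Lemma 2(b) suffices. Otherwise, divide the steps into windows of length $I=o(\alpha^{-2})$. By Lemma 2(b), a window begins with $|F_n|>K_0\alpha$ with probability at most $C/K_0^2$. Apply Lemma 5 to the other windows, and let $K_0\to\infty$.

Antisymmetry gives $|u^\top\Omega Gu|=|u^\top\Omega(G-\lambda)u|\le C\sqrt{d_n}$. Over $\tau_0/\alpha^2$ steps, the terms of order $h$, the remainders and the martingale in Lemma 3 all vanish. Together with Lemmas 2(c) and 4, this gives
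$$Y_n=\Pi_tx-\frac{\alpha^2}4\sum_{n_1\le j<n}P\nabla G[u_ju_j^\top](t_j,Y_j)+o(1),$$
uniformly in probability up to $n_R$. Since $\nabla G$ is globally bounded, no exit occurs for large $R$.

Take joint subsequential limits of the path and, in the weak-* topology, of $\tau\mapsto uu^\top$. Every limit lies on $M_t$ and solves $\dot Z=-\frac14P\nabla G[Q_\tau]$, with $Q_\tau\succeq0$ and $\operatorname{tr}Q_\tau=1$. By (12), $\operatorname{tr}(GQ_\tau)=\lambda$ almost everywhere. So $Z$ solves the inclusion.

For uniqueness, take $x,x'\in M_t$ and $g=P\nabla G[Q]\in\partial\lambda_t(x)$. The normal component of $x'-x$ at $x$ is $O(|x'-x|^2)$. Hence
$$\lambda(x')\ge\operatorname{tr}(G(x')Q)\ge\lambda(x)+g\cdot(x'-x)-C|x'-x|^2.\tag{13}$$
Add (13) to the same inequality with $x$ and $x'$ exchanged. For two solutions this yields $\frac d{d\tau}|Z-Z'|^2\le C|Z-Z'|^2$. This proves (i).

Applying (13) at times on either side of $\tau$ also gives
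$$\frac d{d\tau}\lambda(Z_\tau)=-4|\dot Z_\tau|^2\quad\text{for almost every }\tau.\tag{14}$$

### D.3 Step 3: Concentration on the critical set

Let $\Theta(t,x)=(t,\Phi^t_1(\Pi_tx))$. Part (i) holds along every convergent sequence of starting points. So $\Theta$ is continuous, and the convergence in (i) is locally uniform.

Let $\pi$ be a vague limit of $\frac1N\sum_n\mathrm{Law}(t_n,Y_n)$ on $[0,T)\times\mathbb R^d$. Put $k=\lfloor\alpha^{-2}\rfloor=o(N)$. For continuous compactly supported functions $\varphi\ge0$ and $0\le\chi\le1$,
$$\int\varphi\,d\pi\ \ge\ \lim\frac1N\sum_{n<N-k}\mathbb E\big[\chi(t_n,Y_n)\,\varphi(t_{n+k},Y_{n+k})\big]=\int\chi\,(\varphi\circ\Theta)\,d\pi.$$
Letting $\chi\uparrow1$ gives $\pi\ge\Theta_\#\pi$. The two measures have the same finite mass, so they are equal.

Thus $\pi$ is carried by $\{x\in M_t\}$. Since $\lambda$ is bounded, $\int(\lambda-\lambda\circ\Theta)\,d\pi=0$. By (14), the integrand is nonnegative there and vanishes only at critical points. So $\pi(\mathcal K)=0$. Times within $\eta$ of $T$ carry mass $O(\eta)$, and (ii) follows. ∎

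## E Proofs of Theorem 3 and Corollary 1

### E.1 Proof of Theorem 3

The drift is of order $s\alpha^2$ per step, where $s=T-t$. The main point is that the guidance errors carry the same factor $s$.

**Step 1: A test function.** The map $\eta\mapsto F_t(x+A^\top\eta)$ has Jacobian $AJ_sA^\top\succeq cI$. So $x+\operatorname{range}A^\top$ meets $M_t$ in exactly one point $\bar x$. This point is smooth in $(t,x)$, and $|x-\bar x|\le C|F_t(x)|$.

By nondegeneracy, $z_t$ is smooth. Set $\varphi(t,x)=S_t(\bar x)-S_t(z_t)$, cut off far away in the $\ker A$ directions. On a small tube $\mathcal U=\{|\bar x-z_t|\le r_0\}$,
$$c|\bar x-z_t|^2\le\varphi\le C\,|P\nabla S_t(\bar x)|^2.\tag{15}$$
Take $R$ large enough to contain the initial trajectory and $\mathcal U\cap\{|F|\le1\}$.

**Step 2: The residual.** With probability tending to one, $|F_n|\le\alpha^{2/3}$ for all $n_1\le n\le n_R$.

If $N\le\alpha^{-3}$, this follows from Lemma 2(b) and a union bound. If $N>\alpha^{-3}$, then $\sqrt h\log N=o(\alpha)$. On the event $\max|\xi_n|\le\log N$, equation (4) then gives $|F_{n+1}|\le\max(|F_n|,C\alpha)$. So it is enough to apply Lemma 2(b) at step $n_1$.

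**Step 3: The drift.** The function $\varphi$ is constant along $\operatorname{range}A^\top$, and $DF_T=A$. Hence $\ell$, $B$, $\Omega$ and $\nabla G$ vanish identically at $t=T$. On bounded sets they are $O(s)$, with all their spatial derivatives. Also $\nu=A^\top u+O(s)$, so $D^3\tilde\varphi[\nu,\nu,\nu]=O(s)$. The remainders in (7), (8) and (5) therefore all gain a factor $s$.

Isotropy gives $u^\top\Omega Gu=O(s|F|)$. On $M_t$ we have $P\nabla G[uu^\top]=sP\nabla S_t$ and $P\nabla\varphi=P\nabla S_t$. Consequently, in $\mathcal U$ and for $|F_n|\le\alpha^{2/3}$,
$$g_n=-\frac{\alpha^2}4(T-t_n)\Big(|P\nabla S_{t_n}(\bar Y_n)|^2+O(\alpha^{1/3})\Big).$$

Put $U_n=\tilde\varphi(t_n,Y_n)=\varphi(t_n,Y_n)+o(1)$. Fix $\eta>0$ with $4\eta<cr_0^2$, where $c$ is as in (15). By Lemma 3 and (15), whenever the chain is in $\mathcal U$ and $U_n\ge\eta$,
$$U_{n+1}-U_n\le Ch-c'\eta\,\alpha^2(T-t_n)+\mathcal M_{n+1}-\mathcal M_n.\tag{16}$$
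Here $\mathcal M$ is a martingale stopped at $n_R$. As in Appendix B.3, it is tight with continuous limits on the time scale $t_n$.

**Step 4: Trapping.** By Theorem 2(i), we can choose $\tau$ so that at step $n_0+\lfloor\tau/\alpha^2\rfloor$ the chain is in $\mathcal U$ with $U\le\eta$, with probability tending to one. All steps are $o(1)$, so the chain cannot then leave $\mathcal U$ before $U$ reaches $3\eta$.

Suppose $U$ first reaches $3\eta$ at step $n$. Let $k$ be the step just after its last value at most $\eta$, so that $U_k\le2\eta$. Put $\Delta=t_n-t_k$. Since $\sum_{j=k}^{n-1}h(T-t_j)\ge\Delta^2/2$, summing (16) gives
$$\eta+\frac{c'\eta}2\,\frac{\alpha^2}h\,\Delta^2\le C\Delta+\mathcal M_n-\mathcal M_k.$$
The right side is bounded in probability, and $\alpha^2/h\to\infty$. This forces $\Delta\to0$. The right side then tends to zero by equicontinuity, while the left side is at least $\eta$. So the event has vanishing probability.

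Hence $U_N\le3\eta$ with probability tending to one. By (15), $|Y_N-z_T|\le C\sqrt\eta+o(1)$. Let $\eta\to0$. ∎

### E.2 Proof of Corollary 1

The prior satisfies (A1) and is proportional to $\gamma$ on $\{x''=0\}$. Also $D^2\log\rho_*=-I+O(\epsilon)$ uniformly. This proves the claims about the posterior and log-concavity.

Put
$$v=2-e^{-2s},\qquad k=v^{-m/2},\qquad g=\epsilon\,v^{-(d-m)/2}\exp\Big(-\frac{|e^{-s}x'-z|^2}{2v}\Big).$$
Applying the OU semigroup to $\rho_*/\gamma$ gives
$$\frac{\rho_s}\gamma\propto1-g+gk\exp\Big(-\frac{e^{-2s}|x''|^2}{2v}\Big).$$
So $F_t$ is odd in $x''$. By Step 1 above, $M_t=\{x''=0\}$. On this set the mixed derivatives of $\log\rho_s$ in $x'$ and $x''$ vanish, and Tweedie's formula gives
$$G_t=e^{-2s}\Big(1-\frac{1-e^{-2s}}v\cdot\frac{kg}{1-g+kg}\Big)^2I_m.$$

The problem is therefore isotropic. For every $t\in[0,T]$, including $t=T$, the function $S_t|_{M_t}$ is a function of $g$ with strictly negative derivative. Its only critical point is the nondegenerate minimum $z_t=(e^{T-t}z,0)$. The flow $\Phi^0$ moves every point radially to $z_0$.

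Theorem 3, applied conditionally on $Y_0$, gives $Y_N\to(z,0)$. If the iterated limit were nonzero, a diagonal choice of $\alpha$ and $N$ would satisfy (3) and contradict this convergence. ∎
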